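# Computational Limits of Distribution Matching with Sliced Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slice matching, Sliced-Wasserstein flows and their diffusive or adaptive variants see the target only through its one-dimensional projections. We determine, up to logarithmic factors, the accuracy that efficient methods of this kind can reach. Over symmetric isotropic targets on $\mathbb R^d$ with bounded Poincaré constant, the best loss $SW_2^2$ attainable in polynomial time is $d^{-3}$, unless NP = RP. This accuracy is already reached by fitting a rotation-invariant law to one random projection. Consequently, no choice of step sizes, directions or regularization gives an implementable scheme with a polynomial rate and polynomial dependence on the dimension. The obstruction is computational: with unlimited running time, polynomially many projections give any inverse-polynomial accuracy.

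## 1 Introduction

Sliced optimal transport matches high-dimensional distributions through one-dimensional problems, each solved by sorting. One iteration is therefore cheap in any dimension. Whether the whole procedure is cheap depends on how many iterations it needs.

**Rates and dimension.** Thurin, Boyer and Nadjahi (2026) study this question for the slice-matching scheme. For a Gaussian source and a standard Gaussian target, they derive polynomial rates from a Polyak–Łojasiewicz inequality with polynomial dependence on $d$. They ask for an extension to non-elliptic distributions and suggest adding diffusion. One would hope for a bound

$$\mathbb E\,SW_2^2(\sigma_k,\mu)\le d^{A}k^{-a}\tag{1}$$

on the $k$-th iterate $\sigma_k$, for some variant of the scheme and all reasonably regular targets $\mu$. We show that no implementable variant satisfies (1), unless NP = RP.

**Related works.** The scheme originates with Pitié et al. (2007). Its asymptotics and its continuous-time limit were studied by Bonnotte (2013), Li et al. (2023) and Cozzi and Santambrogio (2025). Liutkus et al. (2019) add diffusion, and Dai and Seljak (2021) optimize the directions. Choi and Seo (2026) construct a stable spurious critical point of the flow in the plane. Their example concerns one particular dynamics, so it leaves room for a repaired algorithm.

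Reducing data to summary statistics is known to create hard problems (Montanari, 2015). Ullman and Vadhan (2011) use probabilistically checkable proofs (PCPs) and signatures to show that private synthetic data with correct marginals are hard to generate. Kurkin et al. (2026) and Crognaletti et al. (2026) reduce graph coloring to matching a *selected list* of moments. A sliced algorithm has much more information. It chooses its own directions and can estimate every moment of bounded order. A reduction must therefore hide the solution from all projections at once.

Hiding a witness from local views is the principle of zero-knowledge PCPs (Kilian et al., 1997; Gur et al., 2024). Broadbent and Grilo (2020) used it for the quantum marginal problem. We apply it to projections, which involve every coordinate. Our construction borrows the group randomization of Kilian (1988), the twisted gauge fields of 't Hooft (1979), and an orthogonality gadget of Peeters (1996).

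Our upper bound concerns typical projections. Under a Poincaré inequality, Bobkov et al. (2020) show that they are within $O(d^{-1}\log d)$ of the Gaussian in Kolmogorov distance. We compare them with their own average, in $W_2$ and at the finer scale $d^{-3/2}$.

**Contributions.** The main result, Theorem 3, is a lower bound for every algorithm that accesses the target through projections. Under standard complexity assumptions, running time $T$ cannot guarantee a loss below $c\,d^{-3}(\log T)^{-8}$, for $T$ ranging from polynomial to $\exp(d^{b})$ with $b<1/3$. The hard targets are symmetric and isotropic, have smooth positive densities, and satisfy a dimension-free log-Sobolev inequality.

We also show that a rotation-invariant fit achieves $O(d^{-3}\log d)$. In the worst case, efficient sliced methods thus improve on an elliptic approximation by at most a polylogarithmic factor.

**Structure.** Section 2 defines the model, and Section 3 gives the upper bounds. Section 4 states the lower bound and its three main steps. Complete proofs are in the appendices.

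**Notation.** The *slice* $\mu^\theta$ is the law of $\langle\theta,Y\rangle$ for $Y\sim\mu$. We set $SW_2^2(\sigma,\mu)=\mathbb E_\theta W_2^2(\sigma^\theta,\mu^\theta)$, with $\theta$ uniform on $\mathbb S^{d-1}$. The characteristic function of $\mu$ is $\widehat\mu$. We identify $\mathbb R^4$ with the quaternions. Then $\mathbb S^3$ is a group, and multiplication by its elements is an isometry. The positive constants $c,C$ may change from line to line. They are absolute, except in Appendix A, where they depend on $\kappa$.

## 2 Background on Sliced Algorithms

**The slice-matching scheme.** At step $k$, the scheme draws an orthonormal basis $(\theta_i)$ and pushes $\sigma_k$ forward by

$$x\mapsto(1-\gamma_k)x+\gamma_k\sum_{i=1}^d t_i(\langle\theta_i,x\rangle)\,\theta_i,\tag{2}$$

where $t_i$ is the monotone map from $\sigma_k^{\theta_i}$ to $\mu^{\theta_i}$. The target enters only through its slices. This is the only feature that we retain.

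**Definition.** A *sliced algorithm* is a randomized algorithm with input $d$. At any time it may choose $\theta\in\mathbb S^{d-1}$ and receive a fresh sample of $\mu^\theta$. It returns one point $X\in\mathbb R^d$, whose law is denoted by $\sigma$.

Directions may be adaptive, and the computation between queries is arbitrary. The definition covers particle versions of (2) with a minibatch for each direction, with or without diffusion or momentum. It also covers generators trained on a sliced loss in the same way.

Asking for one point only strengthens a lower bound. Indeed, if $X$ is drawn from a random iterate $\sigma_k$, convexity gives

$$SW_2^2(\sigma,\mu)\le\mathbb E\,SW_2^2(\sigma_k,\mu).\tag{3}$$

Real numbers are represented with finitely many bits. Our estimates tolerate sufficiently small inverse-polynomial rounding errors, which we do not track.

**Regular targets.** Let $\mathcal P_{d,\kappa}$ be the set of absolutely continuous laws of vectors $Y\in\mathbb R^d$ such that $-Y$ has the same law as $Y$, $\mathbb E[YY^\top]=\mathbf I_d$, and

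$$\operatorname{Var}f(Y)\le\kappa\,\mathbb E|\nabla f(Y)|^2\quad\text{for all locally Lipschitz }f.$$

**Complexity assumptions.** The assumption NP ≠ RP says that 3SAT has no randomized polynomial-time algorithm. The randomized exponential time hypothesis (ETH) says that 3SAT with $N$ clauses has no bounded-error algorithm running in time $2^{o(N)}$ (Impagliazzo et al., 2001).

## 3 Preliminary Analysis: What Slices Can Achieve

**One direction and polynomial time.** A single slice determines a good rotation-invariant approximation.

**Proposition 1.** *There is a polynomial-time sliced algorithm that queries a single random direction, samples from a rotation-invariant law, and satisfies*

$$SW_2^2(\sigma,\mu)\le C_\kappa\,\frac{\log d}{d^3}\qquad\text{for all }d\ge6\text{ and }\mu\in\mathcal P_{d,\kappa}.$$

**Many directions and unlimited time.** The slices contain enough information to go much further.

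**Proposition 2.** *For $\varepsilon\in(0,1)$, there is a sliced algorithm that makes $\mathrm{poly}(d/\varepsilon)$ queries and satisfies $SW_2^2(\sigma,\mu)\le C_\kappa\varepsilon$ for all $\mu\in\mathcal P_{d,\kappa}$.*

This second algorithm runs exponential weights on a net of exponential size. The next section shows that it has no efficient substitute.

## 4 A Lower Bound for All Sliced Algorithms

### 4.1 Main result: the threshold $d^{-3}$

**Theorem 3.** *There are absolute constants $\kappa_0,c_0>0$ with the following property. Consider either of two settings:*

1. *$T(d)=d^b$ for an integer $b\ge1$, and NP ≠ RP;*
2. *$T(d)=2^{\lceil d^b\rceil}$ for a rational $b\in(0,1/3)$, and ETH holds.*

*For every sliced algorithm with running time at most $T(d)$, there are infinitely many dimensions $d$ and targets $\mu\in\mathcal P_{d,\kappa_0}$ such that*

$$SW_2^2(\sigma,\mu)>\frac{c_0}{d^3\,(\log T(d))^8}.$$

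*These targets have smooth positive densities and satisfy a log-Sobolev inequality with an absolute constant.*

Together with Proposition 1, this identifies the optimal polynomial-time loss on $\mathcal P_{d,\kappa}$, for every fixed $\kappa\ge\kappa_0$, up to a factor $O(\log^9 d)$.

**Corollary 4.** *Suppose that a sliced algorithm can sample from the iterate $\sigma_k$ of a scheme in time $\mathrm{poly}(d,k)$. Unless NP = RP, there are no $A,a>0$ such that (1) holds for all large $d$, all $k$ and all $\mu\in\mathcal P_{d,\kappa_0}$.*

**Remark (scope).** The number of particles and the batch size may be any polynomials in $d$ and $k$. The theorem makes no claim about the idealized recursion (2) on exact measures, which is not known to be efficiently simulable. It also does not cover methods that read target samples as whole vectors, since these can simply return one.

To prove the theorem, we encode a solution of an NP-hard problem in a target. We then simulate its slices without knowing the solution. Finally, we show that an accurate output certifies that a solution exists.

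### 4.2 Step 1: From satisfiability to a regular target

For a graph $H=(V,E)$ and $q\in(\mathbb S^3)^V$, define

$$\operatorname{Def}(q)=\sum_{uv\in E}|q_uq_v+q_vq_u|^2.$$

We call $q$ a *witness* if $\operatorname{Def}(q)=0$.

**Lemma 5.** *A 3SAT formula with $N$ clauses can be mapped in polynomial time to a graph $H$ with degrees between $1$ and an absolute constant, and with $N\le|V|\le N(\log N)^{O(1)}$. If the formula is satisfiable, $H$ has a witness. Otherwise, $\operatorname{Def}(q)\ge c|V|$ for every $q$.*

Fix such a graph and an even integer $L\ge4$. We replace each vertex by a cycle of length $L$ and each edge by a discrete torus. Let $(\mathbf e_v)$ be the canonical basis of $\mathbb Z_L^V$.

- A *site* is a point $x\in\mathbb Z_L^V$ whose support is empty, a vertex of $H$, or an edge of $H$.
- A *link* is a pair $e=(x,v)$ whose endpoints $x$ and $x+\mathbf e_v$ are both sites.
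- A *square* consists of an edge $uv\in E$ and a site $x$ supported in $\{u,v\}$. Its links are $e_1=(x,u)$, $e_2=(x+\mathbf e_u,v)$, $e_3=(x,v)$ and $e_4=(x+\mathbf e_v,u)$. Its sign $\epsilon$ is $-1$ if $x=0$ and $+1$ otherwise.

There are $M=L|V|+2L(L-1)|E|$ links, and we set $d=4M\asymp|V|L^2$. For an absolute constant $D$, every site other than $0$ lies on at most $D$ links, and every link lies in at most $D$ squares.

Given a witness $q$, let $w_{(x,v)}=q_v$ if $x_v=0$, and $w_{(x,v)}=1$ otherwise. Put $r_0=1$, and draw independent uniform variables $r_x\in\mathbb S^3$ at the other sites. Define $U\in(\mathbb S^3)^M\subset\mathbb R^d$ and $Y\in\mathbb R^d$ by

$$U_{(x,v)}=r_x\,w_{(x,v)}\,r_{x+\mathbf e_v}^{-1},\qquad Y=2\sqrt{1-s^2}\,U+sZ.\tag{4}$$

Here $Z$ is an independent standard Gaussian vector, and $s=c_1L^{-2}$ for a small absolute constant $c_1$, fixed in Appendix B.4. The target $\mu_q$ is the law of $Y$. Since $q_uq_v=-q_vq_u$ on edges, every square satisfies

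$$U_{e_1}U_{e_2}=\epsilon\,U_{e_3}U_{e_4}.\tag{5}$$

**Proposition 6.** *The measure $\mu_q$ has a smooth positive density, satisfies a log-Sobolev inequality with an absolute constant, and belongs to $\mathcal P_{d,\kappa_0}$ for an absolute $\kappa_0$.*

### 4.3 Step 2: Simulating the slices without the witness

The product of the link variables around the cycle of $v$ is $q_v$, so $U$ determines the witness. This information disappears once the cycles are cut. For $\ell\in\{0,\dots,L-1\}$, define the *seam*

$$\Sigma_\ell=\{(x,v):x_v=\ell\}.$$

The $L$ seams partition the links.

**Lemma 7.** *For each $\ell$, the law of $(U_e)_{e\notin\Sigma_\ell}$ does not depend on $q$. It can be sampled in polynomial time from $(H,L,\ell)$.*

A general direction charges every seam. Let $\varphi(\xi)=\mathbb E\,e^{\mathrm i\langle\xi,U\rangle}$. The next bound shows that either $\varphi(\xi)$ is negligible or $\xi$ is small on most seams.

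**Lemma 8.** *For all $\xi\in(\mathbb R^4)^M$,*

$$|\varphi(\xi)|\le\exp\Big(-c\sum_e\min(|\xi_e|^2,1)\Big).$$

In the second case, inclusion–exclusion over a few seams expresses $\varphi(\xi)$, with exponentially small error, through frequencies that vanish on a whole seam. Lemma 7 handles those frequencies. Fourier inversion then gives the simulator.

**Proposition 9.** *Let $\tau\in(0,1/2)$ and $L\ge C\log(d/\tau)$. Given $(H,L,\theta,\tau)$, one can produce in time $\mathrm{poly}(d/\tau)$ a random number whose law is within $\tau$ of $\mu_q^\theta$ in total variation, for every witness $q$.*

### 4.4 Step 3: Reading a certificate from the output

For $y\in(\mathbb R^4)^M$, put $a=y/2$ and

$$p(y)=\sum_{\text{links}}(|a_e|^2-1)^2+\sum_{\text{squares}}|a_{e_1}a_{e_2}-\epsilon\,a_{e_3}a_{e_4}|^2.$$

This polynomial depends only on $H$ and $L$. Its degree is four, which is what produces the exponent $3$ in Theorem 3.

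**Proposition 10.** *There are absolute constants $c_2,c_3>0$ such that the following holds with $\Theta=c_2\,d/L^4$.*

1. *If the formula is unsatisfiable, then $p\ge\Theta$ on $\mathbb R^d$.*
2. *If $q$ is a witness, $X\sim\sigma$ and $SW_2^2(\sigma,\mu_q)\le c_3d^{-3}L^{-8}$, then $\mathbb P(p(X)<\Theta)\ge1/4$.*

Running a sliced algorithm on the simulator and testing whether $p(X)<\Theta$ therefore decides satisfiability. Appendix C chooses the parameters.

## 5 Conclusion and Perspectives

For symmetric isotropic targets with bounded Poincaré constant, efficient distribution matching from slices stops at $SW_2^2\approx d^{-3}$. Rates of the form (1) require assumptions beyond smoothness, concentration and a spectral gap, whatever the algorithm.

Several questions remain. The hard targets are not log-concave, and (1) may be achievable for log-concave ones. Without symmetry the lower bound still applies, but third moments may raise the threshold. Finally, the logarithmic factors in the two bounds do not match.

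## Appendix A. Proofs of Section 3

Let $Y\sim\mu\in\mathcal P_{d,\kappa}$. We use three known facts.

- **(F1)** If $f$ is 1-Lipschitz, then $\mathbb P(|f(Y)-\mathbb Ef(Y)|>t)\le Ce^{-ct}$ (Ledoux, 2001). In particular, slices have bounded sixth moments and $\mathbb E|Y|^8\le Cd^4$.
- **(F2)** Let $\alpha,\beta$ be laws on $\mathbb R$ with distribution functions $F_\alpha,F_\beta$, and let $\beta$ have density $f_\beta$. Then $W_2^2(\alpha,\beta)\le4\int(F_\alpha-F_\beta)^2/f_\beta$, with $0/0=0$ (Peyre, 2018).
- **(F3)** The empirical measure $\nu_m$ of $m$ samples from a law $\nu$ on $\mathbb R$ with bounded sixth moment satisfies $\mathbb EW_2^2(\nu_m,\nu)\le Cm^{-1/2}$ (Fournier and Guillin, 2015).

### A.1 Proof of Proposition 1

**Reduction to a variance bound.** Let $\hat Y=Y/|Y|$, and let $R$ be $|Y|$ clipped to $[\sqrt d/2,2\sqrt d]$. Since $\operatorname{Var}|Y|\le\kappa$ and $\mathbb E|Y|^2=d$, (F1) shows that the event $B=\{R\ne|Y|\}$ has probability at most $Ce^{-c\sqrt d}$. Hence $\mathbb E|Y-R\hat Y|^2\le Cd^{-3}$.

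Let $\bar\mu$ be the law of $R\omega$, with $\omega$ independent and uniform on the sphere. Write $g(z)\propto(1-z^2)_+^{(d-3)/2}$ and $G$ for the density and distribution function of $\omega_1$. All slices of $\bar\mu$ equal one law $\bar\nu$, with density $\bar f(t)=\mathbb E[g(t/R)/R]$. Its distribution function is the average over $\theta$ of

$$F_\theta(t)=\mathbb P(R\langle\theta,\hat Y\rangle\le t).$$

Put $h(z)=g(z)/(\sqrt d+d|z|)$. We will show that

$$\operatorname{Var}_\theta F_\theta(t)\le Cd^{-3}\,\mathbb Eh(t/R).\tag{6}$$

The right side is at most $Cd^{-3}\bar f(t)/(1+|t|)$, and it vanishes for $|t|>2\sqrt d$. Thus (F2) and the triangle inequality give

$$SW_2^2(\bar\mu,\mu)\le Cd^{-3}\log d.\tag{7}$$

**Expansion in spherical harmonics.** We use the addition formula and Laplace's formula (Müller, 1966). Let $N_k$ be the dimension of the spherical harmonics of degree $k$. Let $P_k$ be the Gegenbauer polynomial with $P_k(1)=1$, and set $b_k(z)=\sqrt{N_k}\int_{-\infty}^zP_k\,g$.

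The polynomials $\sqrt{N_k}P_k$ form an orthonormal basis of $L^2(g)$. Hence $\sum_{k\ge1}b_k^2=G(1-G)$. Expanding $\mathbf 1\{\langle\theta,\hat Y\rangle\le t/R\}$ in this basis gives $\operatorname{Var}_\theta F_\theta(t)=\sum_{k\ge1}I_k$, where

$$I_k=\frac1{N_k}\sup_S\big(\mathbb E[b_k(t/R)S(\hat Y)]\big)^2=\mathbb E\big[b_k(t/R)\,b_k(t/R')\,P_k(\langle\hat Y,\hat Y'\rangle)\big].$$

Primes denote an independent copy. The supremum is over homogeneous harmonic polynomials $S$ of degree $k$ with $\mathbb ES(\omega)^2=1$. These satisfy $S^2\le N_k$ on the sphere. By symmetry, $I_k=0$ for odd $k$.

We have

$$G(z)(1-G(z))+(zb_2'(z))^2\le Ch(z).\tag{8}$$

For the first term, integrate over $u\ge0$ the bound $g(z+u)\le g(z)e^{-(d-3)(zu+u^2/2)}$, valid for $z\ge0$. For the second, use $|b_2'(z)|\le C(1+dz^2)g(z)$ and $g(z)\le C\sqrt d\,e^{-dz^2/4}$.

**Degrees $k\ge6$.** Laplace's formula reads $P_k(u)=\mathbb E(u+\mathrm i\sqrt{1-u^2}\,\zeta)^k$, where $\zeta$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. It gives

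$$|P_k(u)|\le\mathbb E(u^2+\zeta^2)^3\le C(u^6+d^{-3}).$$

For every unit vector $v$,

$$\mathbb E\langle v,\hat Y\rangle^6\le Cd^{-3}\,\mathbb E\langle v,Y\rangle^6+\mathbb P(B)\le Cd^{-3}.$$

Using $2|xy|\le x^2+y^2$ in the second formula for $I_k$, we get $I_k\le Cd^{-3}\mathbb Eb_k(t/R)^2$. By (8), the sum of these terms satisfies (6).

**Degree 4.** Let $A$ be a symmetric traceless tensor of order $j\le4$, with Frobenius norm $\|A\|$. Fixing its first index gives tensors $A_1,\dots,A_d$, which are also traceless. For $1\le j\le3$, symmetry and isotropy give $\mathbb E\langle A,Y^{\otimes j}\rangle=0$. The Poincaré inequality and induction on $j$ then give

$$\operatorname{Var}\langle A,Y^{\otimes j}\rangle\le C\|A\|^2,\qquad 1\le j\le4.$$

For $j=4$, the mean satisfies

$$|\mathbb E\langle A,Y^{\otimes4}\rangle|=\Big|\sum_i\mathbb E\big[Y_i\langle A_i,Y^{\otimes3}\rangle\big]\Big|\le C\sum_i\|A_i\|\le C\sqrt d\,\|A\|.$$

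A normalized harmonic $S=\langle A,\cdot^{\otimes k}\rangle$ has $k!\|A\|^2=\mathbb ES(Z)^2=\mathbb E|Z|^{2k}$, with $Z$ standard Gaussian. For $k=4$ this gives $\mathbb ES(Y)^2\le Cd^5$. Hence $\mathbb ES(\hat Y)^2\le Cd+N_4\mathbb P(B)\le Cd$. As $N_4\asymp d^4$, Cauchy–Schwarz and (8) give $I_4\le Cd^{-3}\mathbb Eh(t/R)$.

**Degree 2.** Here $\mathbb ES(Y)=0$ and $\mathbb ES(Y)^2\le Cd^2$. Set $\beta=b_2(t/R)\,d/R^2$, a Lipschitz function of $Y$. Its gradient has norm at most $Cd^{-1/2}(|b_2(z)|+|zb_2'(z)|)$ at $z=t/R$. The Poincaré inequality and (8) give

$$\big(\mathbb E[\beta S(Y)/d]\big)^2\le C\operatorname{Var}\beta\le Cd^{-1}\mathbb Eh(t/R).$$

The variables $\beta S(Y)/d$ and $b_2(t/R)S(\hat Y)$ differ by at most $|b_2(t/R)|\sqrt{N_2}\,(1+4|Y|^2/d)\mathbf 1_B$. By Cauchy–Schwarz, the squared mean of this error obeys the same bound. Dividing by $N_2\asymp d^2$ completes the proof of (6).

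**The algorithm.** Draw one uniform direction, and let $\nu$ be the empirical measure of $d^6$ answers. By (7) and (F3), $\mathbb EW_2^2(\nu,\bar\nu)\le Cd^{-3}\log d$.

For a probability vector $\pi$ on $d^{-2}\mathbb Z\cap[0,2\sqrt d]$, let $\sigma_\pi$ be the law of $r\omega$ with $r\sim\pi$. Let $\nu_\pi$ be the law of $r\tilde\omega_1$, where $\tilde\omega_1$ is $\omega_1$ rounded to $d^{-2}\mathbb Z$. In $W_2$, the law $\nu_\pi$ is within $Cd^{-3/2}$ of the slices of $\sigma_\pi$, and some $\nu_\pi$ is within $Cd^{-3/2}$ of $\bar\nu$.

Minimizing $W_2^2(\nu_\pi,\nu)$ jointly over $\pi$ and the coupling is a linear program of polynomial size. A minimizer satisfies

$$SW_2(\sigma_\pi,\bar\mu)\le2W_2(\nu,\bar\nu)+Cd^{-3/2}.$$

Output a sample of $\sigma_\pi$, and conclude with (3) and (7). ∎

### A.2 Proof of Proposition 2

Let $R=d/\sqrt\varepsilon$. Take a $\sqrt\varepsilon$-net $\mathcal N$ of the ball of radius $R$, with $\log|\mathcal N|\le d\log(3d/\varepsilon)$. Since $\mathbb E|Y|^4\le Cd^2$, some law $\rho$ on $\mathcal N$ has $W_2^2(\rho,\mu)\le C\varepsilon$.

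In round $j$, draw a uniform direction $\theta_j$. Let $\nu_j$ be the empirical measure of $\lceil\varepsilon^{-2}\rceil$ answers, clipped to $[-R,R]$. By (F3) and the moment bounds, $\mathbb EW_2^2(\nu_j,\mu^{\theta_j})\le C\varepsilon$.

By Kantorovich duality, $\ell_j(\sigma)=W_2^2(\sigma^{\theta_j},\nu_j)$ is convex on the simplex over $\mathcal N$, with subgradients bounded by $4R^2$ in the sup norm. The exponentiated gradient method (Cesa-Bianchi and Lugosi, 2006) chooses $\sigma_j$ from the earlier rounds and guarantees

$$\frac1k\sum_{j\le k}\big(\ell_j(\sigma_j)-\ell_j(\rho)\big)\le CR^2\sqrt{\log|\mathcal N|/k}.$$

This is at most $\varepsilon$ for some $k=\mathrm{poly}(d/\varepsilon)$. We have $\mathbb E\ell_j(\rho)\le C\varepsilon$. As $\theta_j$ is independent of $\sigma_j$, we also have $\mathbb E\,SW_2^2(\sigma_j,\mu)\le2\mathbb E\ell_j(\sigma_j)+C\varepsilon$. Output a sample of $\sigma_j$ for a uniform $j\le k$, and apply (3). ∎

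## Appendix B. Proofs of Section 4

### B.1 Proof of Lemma 5

We use the quasi-linear PCP theorem of Dinur (2007), followed by the linear-size reductions of Papadimitriou and Yannakakis (1991) and Bogdanov et al. (2002). They map the formula in polynomial time to a bounded-degree graph $G_0$ on $n\le N(\log N)^{O(1)}$ vertices. If the formula is satisfiable, $G_0$ is 3-colorable. Otherwise, every assignment of three colors leaves at least $\varepsilon_0n$ monochromatic edges, for an absolute $\varepsilon_0>0$. Taking disjoint copies, we may assume $n\ge N$.

Let $G_1$ be an explicit bounded-degree expander on the same vertices. Every vertex set $S$ then has at least $c|S|(n-|S|)/n$ outgoing edges in $G_1$. Form $G_2$ from $G_0$ by adding, for each edge $uv$ of $G_1$, a new vertex adjacent to $u$ and $v$.

The graph $H$ has vertices $(v,t)$, for $v$ in $G_2$ and $t\in\mathbb Z_3$. It joins $(v,t)$ to $(v,t')$ for $t\ne t'$, and $(u,t)$ to $(v,t)$ for each edge $uv$ of $G_2$.

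Two unit quaternions anticommute exactly when they are purely imaginary and orthogonal. Indeed, $aba^{-1}=-b$ forces $\operatorname{Re}b=0$, and likewise $\operatorname{Re}a=0$. For imaginary quaternions, $ab+ba=-2\langle a,b\rangle$.

**Satisfiable case.** A proper coloring $\chi$ of $G_0$ extends to $G_2$, since the new vertices have degree two. Let $\iota_0,\iota_1,\iota_2$ be the three imaginary units. Then $q_{(v,t)}=\iota_{\chi(v)+t}$ is a witness.

**Unsatisfiable case.** Write $Q_v=(q_{(v,t)})_{t\in\mathbb Z_3}$. Let $\mathcal O$ be the compact set of orthonormal triples of imaginary quaternions. Let $\Gamma$ be the group of isometries $(Q_t)_t\mapsto(\pm Q_{t+a})_t$, with arbitrary signs. The shift $a:\Gamma\to\mathbb Z_3$ is a homomorphism. Distinct elements of $\Gamma$ send a point of $\mathcal O$ to points at distance at least $\sqrt2$.

An edge $uv$ of $G_2$ spans nine edges of $H$. Suppose that their nine anticommutators vanish. Then $Q_u,Q_v\in\mathcal O$, and the change of basis between them is an orthogonal $3\times3$ matrix with zero diagonal. Orthogonality of its columns forces each row to have a single nonzero entry. So $Q_v=\gamma Q_u$ for some $\gamma\in\Gamma$ with $a(\gamma)\ne0$.

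Fix $\eta\in(0,1/20)$. Call $uv$ *good* if $Q_u$ and $Q_v$ are within $\eta$ of $\mathcal O$, and $|Q_v-\gamma Q_u|\le\eta$ for some $\gamma$ with $a(\gamma)\ne0$. By compactness, the nine terms of $\operatorname{Def}(q)$ attached to a bad edge sum to at least some $\lambda(\eta)>0$.

Suppose that at most $\eta n$ edges are bad. Then at least $n/2$ vertices of $G_0$ have $Q_v$ within $\eta$ of $\mathcal O$. Cover $\mathcal O$ by finitely many balls of radius $1/20$. We find $Q_*\in\mathcal O$ such that $|Q_v-Q_*|\le1/10$ for at least $cn$ vertices of $G_0$. Set

$$f(v)=\big(\operatorname{dist}(Q_v,\Gamma Q_*)-1/10\big)_+.$$

This function is bounded and changes by at most $\eta$ along a good edge. Hence $\sum_{uv\in G_1}|f(u)-f(v)|\le C\eta n$. Each level set $\{f>t\}$, $t\ge0$, misses at least $cn$ vertices of $G_0$. Applying expansion to these sets and integrating over $t$ gives $\sum_{v\in G_0}f(v)\le C\eta n$.

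Thus all but $C\eta n$ vertices of $G_0$ admit $\gamma_v\in\Gamma$ with $|Q_v-\gamma_vQ_*|\le1/5$. Color them by $a(\gamma_v)$, and color the others arbitrarily. On a good edge between two such vertices,

$$|\gamma_vQ_*-\gamma\gamma_uQ_*|\le2/5+\eta<\sqrt2.$$

So $\gamma_v=\gamma\gamma_u$, and the two colors differ. At most $C\eta n$ edges of $G_0$ are therefore monochromatic, with $C$ independent of $\eta$.

For a small absolute $\eta$, this is a contradiction. Hence more than $\eta n$ edges are bad. Each term of $\operatorname{Def}(q)$ is attached to a bounded number of them, so $\operatorname{Def}(q)\ge c\,\lambda(\eta)\,\eta n\ge c|V|$. ∎

### B.2 Proof of Proposition 6

Gaussian convolution gives a smooth positive density.

**Isotropy.** Each $U_e$ is uniform on $\mathbb S^3$, so $2U_e$ is isotropic. Two distinct links have at least two unshared endpoints, and one of these is some $x\ne0$. Given all variables other than $r_x$, the link variable containing $x$ is uniform and the other is fixed. They are therefore uncorrelated, and $Y$ is isotropic.

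**Symmetry.** Call a site even or odd according to $\sum_vx_v$ modulo 2. This is well defined because $L$ is even. Every link has exactly one odd endpoint, and $0$ is even. Replacing $r_x$ by $-r_x$ at the odd sites preserves the law of $r$ and turns $U$ into $-U$.

**Functional inequalities.** For a link $e$ with endpoints $x,y$, we have $|U_e(r)-U_e(r')|\le|r_x-r_x'|+|r_y-r_y'|$. Since $r_0$ is fixed, the map $r\mapsto U$ is $\sqrt{2D}$-Lipschitz.

The uniform law on $\mathbb S^3$ and the standard Gaussian satisfy log-Sobolev inequalities. These tensorize and pass to Lipschitz images (Ledoux, 2001). So $U$ and $Y$ satisfy log-Sobolev inequalities, and hence Poincaré inequalities, with absolute constants. ∎

By Herbst's argument, it also follows that for every 1-Lipschitz $f$ and every $J\ge1$,

$$\|f(U)-\mathbb Ef(U)\|_{L^J}\le C\sqrt J.\tag{9}$$

### B.3 Proofs for the simulator

**Proof of Lemma 7.** Order $V$, and represent $\mathbb Z_L$ by $\{0,\dots,L-1\}$. For a site $x$, let $h_x$ be the ordered product of the $q_v$ with $1\le x_v\le\ell$. It has at most two factors, and $h_0=1$.

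Take a link $e=(x,v)$ with $x_v\ne\ell$.

- If $x_v\ne0$, then $h_{x+\mathbf e_v}=h_x$ and $w_e=1$.
- If $x_v=0$, then $w_e=q_v$ and $h_{x+\mathbf e_v}=\pm h_xq_v$. The sign is negative exactly when $1\le x_u\le\ell$ for some $u>v$. Here we use that such a $u$ is adjacent to $v$, so $q_u$ and $q_v$ anticommute.

Thus $w_e=\epsilon_e\,h_x^{-1}h_{x+\mathbf e_v}$, with an explicit sign $\epsilon_e$ that does not depend on $q$. Setting $\tilde r_x=r_xh_x^{-1}$ gives

$$U_e=\epsilon_e\,\tilde r_x\,\tilde r_{x+\mathbf e_v}^{-1}\qquad(e\notin\Sigma_\ell).$$

The family $\tilde r$ has the same law as $r$. ∎

**Proof of Lemma 8.** For $r$ uniform on $\mathbb S^3$ and $\eta\in\mathbb R^4$,

$$|\mathbb Ee^{\mathrm i\langle\eta,r\rangle}|\le\psi(\eta):=1-c\min(|\eta|^2,1).$$

Near zero this follows from a Taylor expansion. Away from zero it holds because a coordinate of $r$ has a density.

Let a link $e$ have odd endpoint $x$ and even endpoint $y$. Then $\langle\xi_e,U_e\rangle=\langle\eta_e,r_x\rangle$, where $\eta_e$ is $\xi_er_y\bar w_e$ or $\bar\xi_er_yw_e$, according to the orientation. In both cases $|\eta_e|=|\xi_e|$. Put $\eta_x=\sum_{e\ni x}\eta_e$. Integrating out the odd sites gives

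$$|\varphi(\xi)|\le\mathbb E\prod_{x\text{ odd}}\psi(\eta_x)\le\prod_{x\text{ odd}}\big(\mathbb E\,\psi(\eta_x)^D\big)^{1/D}\le\prod_{x\text{ odd}}\big(\mathbb E\,\psi(\eta_x)\big)^{1/D}.$$

The middle step is the inequality of Finner (1992). It applies because each of the independent variables $r_y$, $y\ne0$, enters at most $D$ factors.

For fixed $x$, the vectors $\eta_e$ with $e\ni x$ are independent, and all but at most one are symmetric. Let $e$ maximize $|\xi_e|$ among these links. One of $\eta_e$ and $\eta_x-\eta_e$ is symmetric, so their inner product is nonnegative with probability at least $1/2$. On that event, $|\eta_x|\ge|\xi_e|$. Therefore

$$\mathbb E\psi(\eta_x)\le1-\frac c{2D}\sum_{e\ni x}\min(|\xi_e|^2,1).$$

Multiplying over the odd sites counts each link once. ∎

**Proof of Proposition 9.**

*Estimating the characteristic function.* Let $\delta\in(0,1/2)$ and $L\ge C\log(1/\delta)$, with $C$ large. We estimate $\varphi(\xi)$ within $\delta$, with failure probability at most $\delta$, in time $\mathrm{poly}(d/\delta)$.

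Let $K=c^{-1}\log(1/\delta)$, with $c$ from Lemma 8. If $\sum_e\min(|\xi_e|^2,1)>K$, return $0$.

Otherwise, at least $L/2$ seams each contribute at most $2K/L<1$ to this sum. Choose $J=\lceil\log_2(2/\delta)\rceil$ of them. Let $\xi^1,\dots,\xi^J$ be the restrictions of $\xi$ to these seams, extended by zero. They are orthogonal, and $|\xi^j|^2\le2K/L$. Expanding the product gives

$$\sum_{I\subset\{1,\dots,J\}}(-1)^{|I|}\,\varphi\Big(\xi-\sum_{j\in I}\xi^j\Big)=\mathbb E\Big[e^{\mathrm i\langle\xi,U\rangle}\prod_{j=1}^J\big(1-e^{-\mathrm i\langle\xi^j,U\rangle}\big)\Big].\tag{10}$$

Let $\Pi$ be the orthogonal projection onto the span of the $\xi^j$. Isotropy of $2U$ gives $\mathbb E|\Pi U|^2\le J/4$. By (9), the $L^J$ norm of $|\Pi U|$ is at most $C\sqrt J$. By the inequality of arithmetic and geometric means, the modulus of (10) is at most

$$\mathbb E\prod_j|\langle\xi^j,U\rangle|\le\Big(\frac{2K}L\Big)^{J/2}\,\mathbb E\Big(\frac{|\Pi U|^2}J\Big)^{J/2}\le\Big(\frac{CK}L\Big)^{J/2}\le2^{-J}\le\frac\delta2.$$

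The term $I=\emptyset$ in (10) is $\varphi(\xi)$. In every other term, the frequency vanishes on a whole seam. Lemma 7 and Hoeffding's inequality let us estimate each such term by Monte Carlo within $\delta2^{-J-1}$, with failure probability at most $\delta2^{-J}$. Since $2^J\le4/\delta$, the total time is $\mathrm{poly}(d/\delta)$.

*Sampling a slice.* Put $R=1/\tau$, $m=\lceil R^3/s^2\rceil$ and $\delta=\tau/m$. Since $1/s\le Cd$, we have $1/\delta\le\mathrm{poly}(d/\tau)$, so the first part applies.

Reduce $\langle\theta,Y\rangle$ modulo $2R$ to $[-R,R)$. By Chebyshev's inequality, this changes its law by at most $\tau^2$ in total variation. The new density is $(2R)^{-1}\sum_{j\in\mathbb Z}\alpha_je^{-\mathrm it_jt}$, where

$$t_j=\pi j/R,\qquad\alpha_j=e^{-s^2t_j^2/2}\,\varphi\big(2\sqrt{1-s^2}\,t_j\theta\big).$$

The tail satisfies $\sum_{|j|>m}|\alpha_j|\le CR^2/(s^2m)\le C\tau$. Estimate the remaining coefficients within $\delta$. With probability at least $1-3\tau$, the resulting trigonometric polynomial is within $C\tau$ of the density in $L^1$.

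Its derivative is polynomially bounded. We may therefore replace its real part by a step function on a grid of polynomial size, at a further $L^1$ cost of $\tau$. Take the positive part, normalize it and sample from it, returning $0$ if it vanishes. The total variation error is at most $C\tau$, and rescaling $\tau$ concludes. The procedure never uses $q$, and its time bound holds even when no witness exists. ∎

### B.4 Proof of Proposition 10

**Part 1.** Let $b_e=a_e/|a_e|$, with $b_e=1$ if $a_e=0$. Then $|b_e-a_e|\le\big||a_e|^2-1\big|$. For every square,

$$\Delta_\square:=|b_{e_1}b_{e_2}-\epsilon\,b_{e_3}b_{e_4}|\le|a_{e_1}a_{e_2}-\epsilon\,a_{e_3}a_{e_4}|+2\sum_{j=1}^4\big||a_{e_j}|^2-1\big|.$$

This is the triangle inequality if all $|a_{e_j}|\le2$. Otherwise the right side exceeds $2$, which bounds the left side. Thus $\sum_\square\Delta_\square^2\le Cp(y)$.

Define $q_v=b_{(0,v)}\,b_{(\mathbf e_v,v)}\cdots b_{((L-1)\mathbf e_v,v)}\in\mathbb S^3$. For $uv\in E$, consider monotone lattice paths from $(0,0)$ to $(L,L)$, read modulo $L$ in the directions $u$ and $v$. The products of $b$ along the two extreme paths are $q_uq_v$ and $q_vq_u$.

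One extreme path is deformed into the other by crossing each of the $L^2$ squares of $uv$ once. Each crossing multiplies the product by the sign of the square, up to an error of norm $\Delta_\square$. The signs multiply to $-1$. Hence $|q_uq_v+q_vq_u|$ is at most the sum of these $L^2$ errors. Cauchy–Schwarz gives

$$\operatorname{Def}(q)\le CL^2p(y).$$

By Lemma 5, $p(y)\ge c|V|/L^2\ge c_2d/L^4$.

**Part 2.** Let $\phi(x)=e^{-|x|^2/(2d)}$. For a homogeneous polynomial $P=\sum_\alpha P_\alpha x^\alpha$ of degree $k$, put $\|P\|^2=\sum_\alpha\alpha!\,P_\alpha^2$. We claim that

$$\Big|\int P\phi\,\mathrm d(\sigma-\mu_q)\Big|\le d^{k/2}\,\|P\|\,SW_2(\sigma,\mu_q).\tag{11}$$

Let $\tilde P=\sum_\alpha P_\alpha\mathrm{He}_\alpha$, where the $\mathrm{He}_\alpha$ are the Hermite polynomials. For a standard Gaussian $Z$, we have $\mathbb E\tilde P(Z)^2=\|P\|^2$ and

$$\mathbb E\big[\tilde P(Z)e^{\mathrm i\langle Z,x\rangle/\sqrt d}\big]=\mathrm i^kd^{-k/2}P(x)\phi(x).$$

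Integrate this identity against $\sigma-\mu_q$ and apply Cauchy–Schwarz. We have $|\widehat\sigma(t\theta)-\widehat{\mu_q}(t\theta)|\le|t|\,W_2(\sigma^\theta,\mu_q^\theta)$. Moreover, $Z/|Z|$ is uniform and independent of $|Z|$, and $\mathbb E|Z|^2=d$. This proves (11).

The polynomial $p$ has constant term $d/4$ and homogeneous parts of degrees 2 and 4. Each link occurs in a bounded number of summands. So these two parts have $O(d)$ monomials with bounded coefficients, and their norms are $O(\sqrt d)$. By (11),

$$\mathbb E[p(X)\phi(X)]\le\mathbb Ep(Y)+Cd^{5/2}\,SW_2(\sigma,\mu_q).\tag{12}$$

By (5), every summand of $p$ is the squared norm of a quadratic expression that vanishes at $a=U$. Also $|Y_e/2-U_e|\le s(1+|Z_e|)$. Hence

$$\mathbb Ep(Y)\le Cs^2d=Cc_1^2\,d/L^4.$$

Neither $C$ nor $c_2$ depends on $c_1$. We now fix $c_1\in(0,1)$ so that this bound is at most $\Theta/8$.

For $c_3$ small enough, the right side of (12) is then at most $\Theta/4$. By (11) with $k=0$ and Jensen's inequality, $\mathbb E\phi(X)\ge e^{-1/2}-SW_2(\sigma,\mu_q)\ge1/2$. Since $p\ge0$ and $\phi\le1$,

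$$\mathbb P(p(X)<\Theta)\ge\mathbb E\phi(X)-\frac{\mathbb E[p(X)\phi(X)]}\Theta\ge\frac14.\qquad∎$$

## Appendix C. Proof of the Main Result

**Proof of Theorem 3.** Suppose that a sliced algorithm with running time $T(d)$ satisfies

$$SW_2^2(\sigma,\mu_q)\le c_0\,d^{-3}(\log T(d))^{-8}$$

for all targets of the form (4) in all sufficiently large dimensions. We use it to decide 3SAT.

Given a large formula, build $H$ by Lemma 5. Write $d(L)\asymp|V|L^2$ for the dimension associated with $L$. For a large absolute constant $C_1$, let $L\ge4$ be the smallest even integer such that

$$L\ge C_1\log T(d(L)).$$

It exists because the right side is sublinear in $L$. Put $d=d(L)$ and $T=T(d)$. For large formulas we have $T\ge d$, and minimality gives $L\le2C_1\log T$.

Run the algorithm in dimension $d$ for at most $T$ steps. Answer its queries by independent calls to the simulator of Proposition 9, with $\tau=1/(8T)$. The choice of $C_1$ makes that proposition applicable. Accept if the algorithm returns a point $X$ with $p(X)<\Theta$.

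If the formula is unsatisfiable, Proposition 10 shows that we never accept.

If it is satisfiable, fix a witness $q$, and take $c_0=c_3(2C_1)^{-8}$. With true samples from the slices of $\mu_q$, the loss would be at most $c_3d^{-3}L^{-8}$. By Proposition 10, we would then accept with probability at least $1/4$. Coupling the answers one query at a time shows that the simulation changes this probability by at most $T\tau=1/8$. So we accept with probability at least $1/8$, and a constant number of repetitions decides the formula with one-sided error.

The total running time is $\mathrm{poly}(N)\,T^{O(1)}=\mathrm{poly}(N)\,2^{O(L)}$.

In the first setting, $L=O(\log N)$, so NP = RP.

In the second setting, $L\le C(|V|L^2)^b$, which gives $L=O(|V|^{b/(1-2b)})$. The exponent is smaller than $1$ because $b<1/3$. Since $|V|\le N(\log N)^{O(1)}$, we obtain $L=o(N)$, which contradicts ETH.

The regularity of the targets is given by Proposition 6. ∎

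**Proof of Corollary 4.** Assume (1), and output a sample of $\sigma_k$ for $k=d^{\lceil(A+4)/a\rceil}$. This is a polynomial-time sliced algorithm. By (3), its loss is at most $d^{-4}$ on $\mathcal P_{d,\kappa_0}$ for all large $d$. Unless NP = RP, this contradicts Theorem 3. ∎
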